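\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ih}{\widehat{\mathcal{I}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\overline{\mathcal{F}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\title{Cubic stratification attains the exact minimax constant of higher-order Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax root mean square error for integrating an $r$ times continuously differentiable function over $[0,1]^s$ from $n$ evaluations is known to be of order $n^{-1/2-r/s}$. We prove, for all integers $r,s\geq 1$, that it is asymptotically equivalent to $\kappa_{r,s}\,n^{-1/2-r/s}$ for a constant $\kappa_{r,s}$. This constant is attained by unbiased estimators based on cubic stratification that never exceed $n$ evaluations, even though their competitors may be biased, adaptive and of random cost. On a Lipschitz domain the constant depends on the domain only through its volume. Finally, we show that $\kappa_{r,s}$ equals $(2\pi)^{-r}$ up to a factor polynomial in $r$, so that the rate-optimal estimator of Chopin and Gerber misses it by a factor exponential in $r$.
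\end{abstract}

\section{Introduction}

\subsection{Background}

Let $\I(f)$ be the integral of $f$ over $Q:=[0,1]^s$, and let $\F$ be the set of $f\in\mathcal{C}^r(Q)$ whose partial derivatives of order $r$ are bounded by one. Denote by $e_n$ the smallest worst-case root mean square error (RMSE) over $\F$ of a randomised estimator of $\I(f)$ that uses at most $n$ evaluations on average. Bakhvalov \cite{bakhvalov} found the order of this quantity in 1959 (see also \cite[Section 2.2]{novak88}):
\begin{equation}\label{eq:rate}
0<\liminf_{n\to\infty} n^{a}e_n\leq \limsup_{n\to\infty} n^{a}e_n<\infty,\qquad a:=\frac12+\frac rs .
\end{equation}

Many unbiased estimators have this rate. Haber \cite{haber69} cuts $Q$ into $k^s$ cubes and applies an unbiased local rule in each of them. Chopin and Gerber \cite{CG} make this approach practical for every $r$, with three evaluations per cube, and obtain almost sure and sub-Gaussian error bounds as well. Other constructions use stratified control variates \cite{kunsch} or random lattices \cite{KN,ullrich}.

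These works establish optimality up to an unspecified factor. Much less is known about the factor itself. Without smoothness, Math\'e \cite{mathe} showed that the minimax error on the unit ball of $L_2$ is $1/(1+\sqrt n)$. For $s=1$, the asymptotic constants of particular adaptive schemes are computed in \cite{PPS}. For deterministic rules and Lipschitz functions, an exact constant exists and depends on the domain only through its volume \cite{chernaya,gruber}, and Novak \cite{novak20,novak23} conjectures a similar statement for higher smoothness. We are not aware of a published result on the convergence of $n^ae_n$.

\subsection{Motivation and plan}

The bounds \eqref{eq:rate} leave three questions open. Is there an exact efficiency bound for higher-order Monte Carlo? Does unbiasedness, which is the main motivation of \cite{CG}, have a price? And is anything lost by treating the cubes one at a time, with a bounded amount of work in each?

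We answer these questions for all $r$ and $s$. Theorem~\ref{thm:main}, in Section~\ref{sec:main}, states that $n^ae_n$ has a limit $\kappa_{r,s}$, and that unbiased stratified estimators with at most $n$ evaluations have a worst-case RMSE of $(1+o(1))e_n$. The same section extends the result to Lipschitz domains. The core of the proof concerns functions that vanish on the boundary of a cube, and is given in Section~\ref{sec:vanish}. Section~\ref{sec:size} shows that $\kappa_{r,s}^{1/r}\to 1/(2\pi)$ as $r\to\infty$, in every dimension. Section~\ref{sec:future} lists open problems, and two technical lemmas are proved in Appendix~\ref{app}.

Our local rules come from a minimax theorem. They are not explicit and need not be linear, and we do not obtain a closed form for $\kappa_{r,s}$.

\subsection{Connection with information bounds and debiasing}

If an unbiased rule is repeated independently over $k^s$ cubes, its bound on $n^a\times\mathrm{RMSE}$ is preserved. A nearly minimax estimator, however, may have a bias comparable to its RMSE, and biases add up. For this reason the convergence of $n^ae_n$ does not follow from subadditivity.

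We proceed in the opposite direction, and extract from a good estimator for many cubes a rule for one cube whose bias is arbitrarily small. This step adapts to sequential evaluations the information inequality argument of Hodges and Lehmann \cite{HL}. The role of unbiasedness in the efficient estimation of sums is familiar in statistics \cite{zhang}, and related minimax arguments appear in query complexity \cite{BB}.

The remaining bias is removed by a correction that is computed with small probability, as in \cite{mcleish,RG}. The main difficulty is to make this correction negligible in both variance and cost. Its cost could grow arbitrarily fast as the bias decreases, because nearby nodes reveal the derivatives of order $r$, and no fixed grid determines those derivatives on $\F$. Section~\ref{sub:exact} overcomes this by hiding the fine structure of the integrand under a suitable noise.

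\subsection{Notation regarding functions and estimators}

We write $\|x\|$ for the maximum norm on $\R^s$ and $\|f\|_r:=\max_{|\alpha|=r}\|D^\alpha f\|_\infty$. Thus $\F=\{f\in\mathcal{C}^r(Q):\|f\|_r\leq1\}$, and we let $\Fb\supset\F$ be the corresponding set in the Sobolev space $W^{r,\infty}(Q)$. For a polynomial $p$ of degree at most $r$ with $\|p\|_r\leq 1$, and for $\eta\geq0$, let
\[
\G_p(\eta):=\left\{g\in W^{r,\infty}(\R^s):\ g=0\text{ outside }(0,1)^s,\ \|p+g\|_r\leq 1+\eta\right\},
\]
and $\G_p:=\G_p(0)$. These sets are compact for the uniform norm.

An \emph{estimator} (or rule) $A$ draws a random seed, chooses its nodes one at a time, decides when to stop and returns a number. Each of these actions is a Borel function, defined everywhere, of the seed and of the values seen so far. Let $N=N_A(f)$ be the number of evaluations. Then
\[
e_n:=\inf\Big\{\sup_{f\in\F}\E\big[(A(f)-\I(f))^2\big]^{1/2}:\ \sup_{f\in\F}\E[N_A(f)]\leq n\Big\},\qquad
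\kappa=\kappa_{r,s}:=\liminf_{n\to\infty}n^ae_n .
\]
We call $A$ \emph{unbiased} if $\E[A(f)]=\I(f)$ for every integrable Borel function $f$. We call it \emph{regular} on a class of functions if it is unbiased, $N$ is bounded by a constant whatever the input, and $|A(f)-\I(f)|$ is almost surely bounded by a constant on that class. Unless stated otherwise, $C$ denotes a constant that depends only on $r$ and $s$ and may change from line to line.

\subsection{Notation related to stratification}

Let $\mathfrak{C}_k=\{c_1,\dots,c_K\}$, with $K=k^s$, be the centres of the cubes of side $1/k$ that tile $Q$. For $c\in\mathfrak{C}_k$ and $x\in Q$, put $f_c(x):=k^rf(c+(x-x_0)/k)$, where $x_0$ is the centre of $Q$. Then
\[
\|f_c\|_r\leq\|f\|_r,\qquad \I(f)=k^{-r-s}\sum_{c\in\mathfrak{C}_k}\I(f_c),\qquad k^{2r+2s}=K^{2a+1}.
\]

\section{Integration of functions in $\mathcal{C}^r([0,1]^s)$}\label{sec:main}

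\subsection{Preliminaries: a basic rule and a cut-off}\label{sub:prelim}

Let $\Pi f$ be the polynomial of degree less than $r$ that interpolates $f$ on a fixed unisolvent subset of $Q$. By Taylor's theorem, $\|f-\Pi f\|_\infty\leq C\|f\|_r$. The rule
\[
H(f):=\I(\Pi f)+(f-\Pi f)(U),\qquad U\sim\mathcal{U}(Q),
\]
is therefore regular on $\Fb$. Let $m_0$ be its number of nodes. Its stratified version $H_l(f):=l^{-r-s}\sum_{c\in\mathfrak{C}_l}H(f_c)$, with independent terms, satisfies
\begin{equation}\label{eq:basic}
N\leq m_0l^s,\qquad \var[H_l(f)]\leq C\|f\|_r^2\,l^{-s-2r}.
\end{equation}
If $f$ is known to vanish on $[\delta,1-\delta]^s$ and $l\geq1/\delta$, we skip the cubes contained in that set. Both bounds in \eqref{eq:basic} are then multiplied by $C\delta$.

For $\delta\in(0,1/2)$, fix a smooth $\chi:\R^s\to[0,1]$, with compact support in $(0,1)^s$, that equals one on $[\delta,1-\delta]^s$. By the Arzel\`a--Ascoli theorem, if $\|u\|_r\leq 2$ and $\|u\|_\infty\to0$, then the derivatives of $u$ of order less than $r$ tend to zero uniformly. By Leibniz's formula there is thus a $\tau_\delta>0$ such that
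\begin{equation}\label{eq:cut}
\|u\|_r\leq2,\ \|u\|_\infty\leq\tau_\delta\quad\Longrightarrow\quad \max_{|\alpha|=r}\|D^\alpha(\chi u)-\chi D^\alpha u\|_\infty\leq\delta .
\end{equation}
In that case $\|\chi u\|_r\leq3$ and $\|(1-\chi)u\|_r\leq 3$.

Finally, the set $\mathcal{K}:=\{f\in\Fb:\Pi f=0\}$ is compact for the uniform norm. Hence a fixed finite grid determines $f\in\Fb$ to any prescribed uniform accuracy.

\subsection{Local rules}

We first replace the budget by a price $\lambda>0$ per evaluation, and define
\[
R_\lambda(A,f):=\E\big[(A(f)-\I(f))^2+\lambda N_A(f)\big],\qquad \Phi(\lambda):=\min_{m>0}\left(\kappa^2m^{-2a}+\lambda m\right).
\]
The function $\Phi$ is a positive multiple of $\lambda^{2a/(2a+1)}$, so that
\begin{equation}\label{eq:scale}
\Phi(k^{2r+2s}\lambda)=k^{2r+s}\,\Phi(\lambda).
\end{equation}
Consider the following two properties of a class of functions.
\begin{itemize}
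\item[(B)] For every $\epsilon>0$ there is a $\bar\lambda>0$ such that, for all $\lambda\in(0,\bar\lambda]$ and all $\beta>0$, some estimator has $R_\lambda\leq(1+\epsilon)\Phi(\lambda)$ and absolute bias at most $\beta$ on the whole class.
\item[(U)] For every $\epsilon>0$ there is a $\bar\lambda>0$ such that, for all $\lambda\in(0,\bar\lambda]$, some regular estimator has $R_\lambda\leq(1+\epsilon)\Phi(\lambda)$ on the whole class.
\end{itemize}

\begin{lemma}\label{lem:small}
Every class $\G_p$ has property {\upshape(B)}, with no restriction on $\lambda>0$.
\end{lemma}

\begin{lemma}\label{lem:local}
If every $\G_p$ has property {\upshape(B)}, then so does $\Fb$. The same holds for property {\upshape(U)}.
\end{lemma}

\begin{lemma}\label{lem:exact}
If $\Fb$ has property {\upshape(B)}, then every $\G_p$ has property {\upshape(U)}.
\end{lemma}

Lemmas~\ref{lem:small} and~\ref{lem:exact} are proved in Section~\ref{sec:vanish}, and Lemma~\ref{lem:local} in Appendix~\ref{app:local}. Applying Lemmas~\ref{lem:small}, \ref{lem:local}, \ref{lem:exact} and again Lemma~\ref{lem:local}, we see that $\Fb$ has property (U).

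\subsection{Proposed estimator}\label{sub:est}

Property (U) does not say how the risk splits between variance and cost, and the split may depend on $f$. To respect a fixed budget, we let the price react to the evaluations already spent, as in the drift-plus-penalty method of queueing control \cite{neely}. Fix $\epsilon\in(0,1)$ and, for an integer $m$, put
\[
v:=(1+\epsilon)^{1+2a}\kappa^2m^{-2a},\qquad \lambda_j:=j\epsilon v/m,\quad j\geq0 .
\]

\begin{lemma}\label{lem:list}
There are integers $m,J\geq1$ and rules $T_0,\dots,T_J$, regular on $\Fb$, such that $T_J$ never uses more than $m$ evaluations and
\begin{equation}\label{eq:list}
\var[T_j(f)]\leq v+\lambda_j\big(m-\E[N_{T_j}(f)]\big),\qquad f\in\Fb,\quad 0\leq j\leq J .
\end{equation}
\end{lemma}

\begin{proof}
Let $m\geq 2m_0$ and take $T_J=H_l$, with $l$ the largest integer such that $m_0l^s\leq m/2$. Its variance is at most $Cv$, so \eqref{eq:list} holds for $j=J:=\lceil 2C/\epsilon\rceil$. This $J$ does not depend on $m$, and we may choose $m$ so large that $\lambda_J\leq\bar\lambda$. Using $m/(1+\epsilon)$ in the definition of $\Phi$ gives $(1+\epsilon)\Phi(\lambda)\leq v+\lambda m$. Hence (U) provides $T_j$ for $0<j<J$. Lastly, take $T_0=H_l$ with $l$ so large that its variance is at most $v$.
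\end{proof}

Let $M\geq m$ bound the number of evaluations of all these rules, and let $j(x):=\max(J-\lfloor x/M\rfloor,0)$ for $x\geq0$. We visit the cubes in order, keeping track of the savings $S_i$, with $S_0=0$. In cube $i$ we apply $T_{j(S_{i-1})}$ to $f_{c_i}$ with a new seed. If this takes $N_i$ evaluations, we set $S_i:=S_{i-1}+m-N_i$. The estimator is
\begin{equation}\label{eq:est}
\Ih_k(f):=k^{-r-s}\sum_{i=1}^{K}T_{j(S_{i-1})}(f_{c_i}),\qquad n:=mk^s .
\end{equation}
The savings never become negative, since either $S_{i-1}\geq M$ or the rule used is $T_J$.

\subsection{Error bounds}

\begin{thm}\label{thm:main}
For all integers $r,s\geq1$,
\[
\lim_{n\to\infty}n^{\frac12+\frac rs}\,e_n=\kappa_{r,s}\in(0,\infty).
\]
Moreover, for every $\epsilon\in(0,1)$ there is a $C_\epsilon<\infty$ such that the estimator \eqref{eq:est} has the following properties.
\begin{enumerate}
\item It is unbiased and never uses more than $n$ evaluations.
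\item $\displaystyle\limsup_{k\to\infty}\ n^{\frac12+\frac rs}\sup_{f\in\Fb}\E\big[(\Ih_k(f)-\I(f))^2\big]^{1/2}\leq(1+\epsilon)^{2+r/s}\,\kappa_{r,s}$.
\item For $f\in\Fb$, $|\Ih_k(f)-\I(f)|\leq C_\epsilon n^{-r/s}$ almost surely.
\item For $f\in\Fb$ and $\delta\in(0,1)$, $|\Ih_k(f)-\I(f)|\leq C_\epsilon n^{-\frac12-\frac rs}\sqrt{\log(2/\delta)}$ with probability at least $1-\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
The local errors $\Delta_i:=T_{j(S_{i-1})}(f_{c_i})-\I(f_{c_i})$ are martingale differences, and $\sum_iN_i=n-S_K\leq n$. This gives part 1. For $f\in\Fb$ the $\Delta_i$ are uniformly bounded, which gives part 3 and, by Azuma's inequality, part 4.

Let $\phi(x):=\lambda_{j(x)}$. By \eqref{eq:list},
\[
\sum_{i=1}^K\E[\Delta_i^2]\leq Kv+\E\Big[\sum_{i=1}^K\phi(S_{i-1})(S_i-S_{i-1})\Big].
\]
Since $|S_i-S_{i-1}|\leq M$, the function $\phi$ varies by at most $\lambda_1$ between $S_{i-1}$ and $S_i$. The last sum is therefore at most
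\[
\int_0^{S_K}\phi(x)\,\dd x+\lambda_1\sum_{i=1}^K|m-N_i|\leq JM\lambda_J+2\epsilon vK .
\]
Hence the mean square error is at most $K^{-2a}\{(1+2\epsilon)v+\bigO(1/K)\}$, uniformly on $\Fb$, and part 2 follows. As $e_n$ is non-increasing and $(k+1)^s/k^s\to1$, we get $\limsup n^ae_n\leq(1+\epsilon)^{2+r/s}\kappa$. Since $\epsilon$ is arbitrary and $\kappa$ is the lower limit, the limit exists.
\end{proof}

Letting $\epsilon$ decrease slowly with $n$ yields unbiased estimators, with at most $n$ evaluations, whose worst-case RMSE is $(1+o(1))e_n$.

\subsection{General domains}

For a bounded, connected Lipschitz domain $\Omega\subset\R^s$ of volume $|\Omega|$, define $e_n(\Omega)$ as $e_n$, with $Q$ replaced by $\Omega$.

\begin{cor}
As $n\to\infty$, $n^{\frac12+\frac rs}e_n(\Omega)\to\kappa_{r,s}\,|\Omega|^{1+r/s}$.
\end{cor}

\begin{proof}
The grid of mesh $1/k$ has $K\sim|\Omega|k^s$ cubes inside $\Omega$ and $\bigO(k^{s-1})$ cubes that meet $\partial\Omega$. On the former we run the procedure of Section~\ref{sub:est}. It uses at most $mK$ evaluations, and its variance is at most $k^{-2r-2s}\{(1+2\epsilon)vK+\bigO(1)\}$.

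Each boundary cube $B$ lies within distance $\bigO(1/k)$ of an interior cube. Let $P$ be the interpolating polynomial of $f$ on the latter. By Stein's extension theorem \cite[Chapter VI]{stein}, $f$ extends to $\R^s$ with $\|f\|_r=\bigO(1)$, so $|f-P|=\bigO(k^{-r})$ on $B\cap\Omega$. We use $P$ as a control variate, with one uniform node in $B\cap\Omega$. The boundary cubes then contribute a fraction $\bigO(1/k)$ of the cost and of the variance bound. This proves the upper bound.

Conversely, let $\kappa'>|\Omega|^{-1-r/s}\liminf n^ae_n(\Omega)$. The proof of part 2 of Theorem~\ref{thm:main} uses the definition of $\kappa$ only through $\kappa>0$ and inequality \eqref{eq:sum} below. If in the derivation of \eqref{eq:sum} we use the $K$ cubes inside $\Omega$, we obtain it with $\kappa'$ in place of $\kappa$. Part 2 then holds with $\kappa'$, so $\kappa_{r,s}\leq\kappa'$.
\end{proof}

\section{Integration of vanishing functions}\label{sec:vanish}

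\subsection{Principle}

Both proofs in this section construct a good estimator for each prior distribution, and then apply a minimax theorem. We use two classical results.
\begin{itemize}
\item[(F)] Fan's theorem \cite{fan}. Let $\mathcal{X}$ be compact and convex, and let $\mathcal{A}$ be closed under finite mixtures. If $\Psi(A,x)$ is affine in both arguments and continuous in $x$, then $\inf_{A\in\mathcal{A}}\max_{x\in\mathcal{X}}\Psi=\max_{x\in\mathcal{X}}\inf_{A\in\mathcal{A}}\Psi$.
\item[(G)] Adaptive Gaussian conditioning \cite[Chapter 6]{TWW}. Let $\Gamma$ be a continuous centred Gaussian field and $g$ a fixed function. Suppose that $g+\Gamma$ is evaluated at finitely many nodes, each chosen from the previous values. Given the vector $y$ of values, $\Gamma$ has the law it would have if the nodes $X=X(y)$ had been fixed in advance. If each $\Gamma|_X$ is non-degenerate, with density $\varphi_X$, then $y$ has density $\varphi_{X(y)}(y-g|_{X(y)})$.
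\end{itemize}
The continuity needed in (F) is obtained by adding a small noise to the integrand.

\begin{lemma}\label{lem:noise}
For every $\eta>0$ there is a random function $W\in\mathcal{C}^r(\R^s)$, vanishing outside $(0,1)^s$, with $\I(W)=0$ and $\|W\|_r\leq\eta$, for which the following holds. Let $W_1,\dots,W_K$ be independent copies of $W$, and let an estimator evaluate $g_1+W_1,\dots,g_K+W_K$ adaptively, one value of one function at a time.
\begin{enumerate}
\item For each $l$, the joint law of the seed and of the first $l$ values is continuous in total variation as a function of $(g_1,\dots,g_K)\in\G_p^K$.
\item If the $g_i$ are random and independent, and the estimator stops almost surely, then they are conditionally independent given the seed and all the values seen.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a countable, uniformly dense subset of the smooth functions with zero integral and compact support in $(0,1)^s$. Multiply its elements by positive numbers to obtain $\phi_1,\phi_2,\dots$ with $\sum_j\|\phi_j\|_r<\infty$, and let $\Gamma=\sum_j\zeta_j\phi_j$ with independent standard normal $\zeta_j$. Then $\Gamma|_X$ is non-degenerate for every finite $X\subset(0,1)^s$. Let $w(\Gamma):=(\eta-\|\Gamma\|_r)_+$, which has positive expectation, and let the law of $W$ have a density proportional to $w$ with respect to that of $\Gamma$.

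Repeated nodes and boundary nodes give known values and can be ignored. By (G), given the seed, the other values have density
\[
\prod_{i=1}^K\tilde\varphi_{X_i}(y_i-g_i|_{X_i}),\qquad \tilde\varphi_X(z):=\varphi_X(z)\,\frac{\E\big[w(\Gamma)\,\big|\,\Gamma|_X=z\big]}{\E[w(\Gamma)]},
\]
where $X_i$ and $y_i$ are the nodes and values of the $i$-th function. Each $\tilde\varphi_X$ is continuous, because the conditional law of $\Gamma$ depends on $z$ through a linear shift. Scheff\'e's lemma gives the first claim, and the product form gives the second.
\end{proof}

\subsection{Rules with a small bias}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Fix $p$, $\lambda>0$ and $\eta\in(0,1)$. Let $W$ be as in Lemma~\ref{lem:noise} and put $\rho:=(1+\eta)^3\Phi(\lambda)$.

\emph{Step 1: estimating a sum.} Let $m$ attain the minimum that defines $\Phi(\lambda)$. Along a sequence $n\to\infty$ there are estimators with expected cost at most $n$ and RMSE at most $(\kappa+o(1))n^{-a}$ on $\F$. Choose $k$ such that $n/K\to m$.

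Given smooth $g_1,\dots,g_K\in\G_p$, let $u$ be the function with $u_{c_i}=g_i+W_i$ for all $i$. The derivatives of order $r$ of $p$ are constant, so $f=(p+u)/(1+\eta)$ belongs to $\F$. One evaluation of $f$ requires one evaluation of one $g_i+W_i$. An affine transformation of the estimate of $\I(f)$ gives an estimate $B$ of $\Theta:=\sum_i\I(g_i)$, with mean square error at most $(1+\eta)^2K^{2a+1}(\kappa+o(1))^2n^{-2a}$. Hence, for infinitely many $K$,
\begin{equation}\label{eq:sum}
\E\big[(B-\Theta)^2+\lambda N\big]\leq K\rho .
\end{equation}
This inequality extends to all $g_1,\dots,g_K\in\G_p$. Indeed, smooth functions are uniformly dense in $\G_p$: replace $g$ by $\theta^rg(x_0+(\cdot-x_0)/\theta)$ with $\theta<1$ close to one, and mollify. Moreover, $\E[\min\{(B-\Theta)^2+\lambda N,l\}]$ is continuous in the $g_i$ for each $l$, by Lemma~\ref{lem:noise}.

\emph{Step 2: from the sum to a single term.} Let $\mathcal{A}$ be the set of estimators with bounded output and a bounded number of evaluations. For $A\in\mathcal{A}$, the functions
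\[
R_A(g):=\E[R_\lambda(A,g+W)],\qquad b_A(g):=\E[A(g+W)]-\I(g)
\]
are continuous on $\G_p$. Fix $L>0$, a probability measure $\pi$ on $\G_p$, and a signed measure $\nu$ with $\nu(\G_p)=0$ and total variation $\|\nu\|\leq L$. We claim that
\begin{equation}\label{eq:dual}
\inf_{A\in\mathcal{A}}\Big\{(1-\eta)\int R_A\,\dd\pi+\int b_A\,\dd\nu\Big\}\leq\rho .
\end{equation}

For $0\leq t\leq t_0:=\eta/(2L)$, let $\pi_t:=(1-\eta)\pi+\eta|\nu|/\|\nu\|+t\nu$, with $\pi_t:=\pi$ if $\nu=0$. This is a probability measure, and $\pi_t\geq(1-\eta)\pi+t_0|\nu|$. Let $\E_t$ denote expectation when the $g_i$ are independent with law $\pi_t$. The function $\gamma(t):=\E_t[B-\Theta]$ is a polynomial, and $|\gamma|\leq\sqrt{K\rho}$ on $[0,t_0]$ by \eqref{eq:sum}. By the mean value theorem we may fix $t$ with $|\gamma'(t)|\leq2\sqrt{K\rho}/t_0$. The density $h:=\dd\nu/\dd\pi_t$ is bounded and has mean zero under $\pi_t$, and
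\[
\gamma'(t)=\E_t[(B-\Theta)\Sigma],\qquad \Sigma:=\sum_{i=1}^K h(g_i).
\]

Put $\psi_i:=\I(g_i)-h(g_i)/2$, and let $\hat\psi_i$ be a bounded version of its conditional expectation given the seed of $B$ and the values seen. Define an estimator $A$ for one function as follows. It draws $i$ uniformly, puts its input in position $i$, simulates $g_j+W_j$ with $g_j\sim\pi_t$ for $j\neq i$, runs $B$ and returns $\hat\psi_i$. Only the evaluations in position $i$ are charged to $A$. Using $x^2+xh=(x+h/2)^2-h^2/4$, we obtain
\begin{align*}
K\Big\{\int R_A\,\dd\pi_t+\int b_A\,\dd\nu\Big\}
&=\sum_{i=1}^K\E_t\Big[(\hat\psi_i-\psi_i)^2-\tfrac14h(g_i)^2\Big]+\lambda\E_t[N]\\
&=\E_t\Big[\Big(\sum_i\hat\psi_i-\Theta+\tfrac12\Sigma\Big)^2-\tfrac14\Sigma^2+\lambda N\Big]\\
&\leq\E_t\Big[\big(B-\Theta+\tfrac12\Sigma\big)^2-\tfrac14\Sigma^2+\lambda N\Big]
\ \leq\ K\rho+\gamma'(t).
\end{align*}
The second line uses the conditional independence in Lemma~\ref{lem:noise} and the fact that the $h(g_i)$ are independent and centred. The third uses that $\sum_i\hat\psi_i$ is the conditional expectation of $\Theta-\Sigma/2$.

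If $B$ is interrupted after $l$ steps, $A$ becomes an element of $\mathcal{A}$. By dominated convergence, the left-hand side changes arbitrarily little when $l$ is large. Dividing by $K$ and letting $K\to\infty$ proves \eqref{eq:dual}.

\emph{Step 3: minimax.} The pairs $(\pi,\nu)$ form a weak$^*$ compact convex set. By (F) and \eqref{eq:dual}, some $A\in\mathcal{A}$ satisfies
\[
(1-\eta)\max R_A+\frac L2\,(\max b_A-\min b_A)\leq(1+\eta)\rho .
\]
The estimator $g\mapsto A(g+W)-\min b_A$ has bias at most $4\rho/L$ and risk at most $(1+\eta)\rho/(1-\eta)+(4\rho/L)^2$. It remains to take $\eta$ small and $L$ large.
\end{proof}

\subsection{Removing the bias}\label{sub:exact}

In this subsection, functions on $[0,1)^s$ are extended periodically, and $g^Z:=g(\cdot+Z)$ with $Z\sim\mathcal{U}(Q)$. The next lemma, proved in Appendix~\ref{app:mask}, says that a random shift and a small noise make the mean of a short computation easy to estimate, once $g$ is known on a finite set. It is essential that this set does not depend on the computation.

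\begin{lemma}\label{lem:mask}
Let $\pi$ be a probability measure on $\G_p(\eta)$, $t\geq1$ an integer and $\tau>0$. There are a finite set $G\subset Q$ and a periodic random function $V$, independent of $Z$, with $\|V\|_\infty+\|V\|_r\leq\tau$, for which the following holds. For every estimator $B$ with $|B|\leq1$ and at most $t$ evaluations, there is an estimator $B'$ with $|B'|\leq5$ that evaluates $g$ on $G$ and at no more than $3t$ other nodes, and such that
\[
\E[B'(g)]=\E[B(g^Z+V)]\ \text{ for every Borel }g,\qquad \int\var[B'(g)]\,\pi(\dd g)\leq\tau .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Fix $p$ and $\eta\in(0,1)$. Let $\lambda$ be small enough for (B) to apply on $\Fb$ with $\epsilon=\eta$, and put $\rho:=(1+2\eta)^3\Phi(\lambda)$. Fix a probability measure $\pi$ on $\G_p(\eta)$ and an integer $J\geq2$. We construct an estimator $T$, regular on $\G_p(\eta)$, such that
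\begin{equation}\label{eq:bayes}
\int R_\lambda(T,g)\,\pi(\dd g)\leq\rho+CJ^{-1/2}.
\end{equation}
In this proof $C$ may depend on $\lambda$, but not on $J$.

\emph{Step 1: thresholds and noise.} Let $t_1:=J$. For $i=1,\dots,J$, apply Lemma~\ref{lem:mask} with $t=t_i$ and $\tau=\eta/(Jt_i^2)$ to obtain $G_i$ and $V_i$. Then choose a multiple $D_i$ of $t_i$ with $D_i\geq\max(|G_i|,m_0J^s)$, and set $t_{i+1}:=JD_i$. Take the $V_i$ independent, and let
\[
V:=V_1+\dots+V_J,\qquad \tilde g:=g^Z+V .
\]
For $g\in\G_p(\eta)$ we have $(p+\tilde g)/(1+2\eta)\in\Fb$ and $|\I(\tilde g)|\leq C$. Property (B) thus gives an estimator $A$ of $\I(\tilde g)$ whose risk is at most $\rho$, and whose bias is at most $t_{J+1}^{-1/2}$, for every such $\tilde g$.

\emph{Step 2: truncation.} Let $Y:=\max(A^2,N_A)$, so that $\E[Y]\leq C$ for every such input. The estimator $A_t:=A\ind\{Y\leq t\}$ can be computed with at most $t$ evaluations, and $|A_t|\leq\sqrt t$. By the pigeonhole principle there is an $i\leq J$ such that, when $g\sim\pi$,
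\begin{equation}\label{eq:window}
\E\big[(A_{t_{i+1}}(\tilde g)-A_{t_i}(\tilde g))^2\big]=\E\big[A^2\ind\{t_i<Y\leq t_{i+1}\}\big]\leq C/J,
\end{equation}
where both truncations use the same run of $A$. Write $t=t_i$, $D=D_i$ and $t'=t_{i+1}=JD$.

The main term of $T$ is $A_{t'}(\tilde g)-\I(V)$. As an estimator of $\I(g)$, it has risk at most $\rho+C/t'$, because $\P(Y>t')\leq C/t'$. Its bias is
\begin{equation}\label{eq:bias}
b(g)=\E[A_{t'}(\tilde g)-A_t(\tilde g)]+\E[A_t(\tilde g)]-\I(g)-\E[\I(V)] .
\end{equation}
Since $\E[|A|\ind\{Y>t'\}]\leq\E[Y]/\sqrt{t'}$, we have
\begin{equation}\label{eq:bsmall}
b(g)^2\leq \frac{C}{JD},\qquad g\in\G_p(\eta).
\end{equation}

\emph{Step 3: estimating the bias.} The last term of \eqref{eq:bias} is a known constant. We estimate the other three without bias, and independently of each other.
\begin{itemize}
\item For the first, average $D$ independent copies of $A_{t'}(\tilde g)-A_t(\tilde g)$. The expected cost is at most $CD$. By \eqref{eq:window}, the variance averaged over $\pi$ is at most $C/(JD)$.
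\item For the second, use Lemma~\ref{lem:mask} with $G_i$, $V_i$ and $B=t^{-1/2}A_t(\cdot+\sum_{j\neq i}V_j)$. Average $D/t$ independent copies of $\sqrt t\,B'(g)$, reading $g$ on $G_i$ only once. The cost is at most $4D$, and the variance averaged over $\pi$ is at most $t^2\tau/D\leq1/(JD)$.
\item For the third, use $H_l(g)$, with $l$ the largest integer such that $m_0l^s\leq D$. As $l\geq J$, \eqref{eq:basic} bounds the variance by $C/(JD)$.
\end{itemize}
This yields an estimator $\hat b$ with mean $b(g)$ and expected cost at most $CD$. By \eqref{eq:bsmall}, $\int\E[\hat b^2]\,\dd\pi\leq C/(JD)$.

\emph{Step 4: a rare correction.} Let $\xi$ be a Bernoulli variable with mean $q:=1/(D\sqrt J)$, and put
\[
T(g):=A_{t'}(\tilde g)-\I(V)-\frac{\xi}{q}\,\hat b ,
\]
where the main term, $\xi$ and $\hat b$ are independent, and $\hat b$ is computed only if $\xi=1$. Identity \eqref{eq:bias} and the unbiasedness of $\hat b$ hold for every integrable $g$, so $T$ is unbiased. Its number of evaluations is bounded, and so is its error on $\G_p(\eta)$. The correction adds at most $CDq=CJ^{-1/2}$ to the expected cost, and at most $C/(JDq)=CJ^{-1/2}$ to the averaged variance. This proves \eqref{eq:bayes}.

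\emph{Step 5: minimax.} Let $W$ be as in Lemma~\ref{lem:noise}, and let $\mathcal{A}$ be the set of finite mixtures of the estimators $T$ obtained for all choices of $\pi$ and $J$. For $T\in\mathcal{A}$, the function $g\mapsto\E[R_\lambda(T,g+W)]$ is continuous on $\G_p$. Given a prior on $\G_p$, apply \eqref{eq:bayes} to the law of $g+W$ and let $J\to\infty$. This shows that the infimum over $\mathcal{A}$ of the averaged risk is at most $\rho$. By (F), there is a $T\in\mathcal{A}$ such that the regular estimator $g\mapsto T(g+W)$ has risk at most $(1+\eta)\rho$ on all of $\G_p$. Since $\eta$ is arbitrary, (U) holds.
\end{proof}

\section{Size of the constant}\label{sec:size}

\subsection{Upper and lower bounds}

The upper bound below uses a randomly distorted and shifted lattice, in the spirit of \cite{KN,ullrich}. The lower bound is a quantitative form of the classical rank bound on the number of nodes of a cubature formula \cite{stroud}.

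\begin{thm}\label{thm:size}
For every $s\geq1$ there is a $C_s<\infty$ such that, for all $r\geq2$,
\[
r^{-C_s}(2\pi)^{-r}\leq\kappa_{r,s}\leq r^{C_s}(2\pi)^{-r}.
\]
\end{thm}

\begin{proof}
Here $C_s$ denotes constants that depend only on $s$.

\emph{Upper bound.} By Section~\ref{sub:prelim}, a fixed number of evaluations gives an $f_0\in\Fb$ with $\|f-f_0\|_\infty\leq\tau_\delta$. Put $g:=\chi(f-f_0)$, so that $\|g\|_r\leq3$. We integrate $(1-\chi)(f-f_0)$ by $H_l$, with $l^s\sim n/\sqrt\delta$. The cost is $\bigO(n\sqrt\delta)$ and the variance is $\bigO(\delta n^{-2a})$, so this part has no effect on the constant as $\delta\to0$.

To integrate $g$, let $\mathbf{M}=\theta(\mathrm{Id}+\mathbf{E})$, where the entries of $\mathbf{E}$ are independent and uniform on $[-1/(2rs),1/(2rs)]$, and use
\[
\frac{1}{|\det\mathbf{M}|}\sum_{z\in\Z^s}g\big(\mathbf{M}^{-\top}(z+U)\big),\qquad U\sim\mathcal{U}(Q).
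\]
Given $\mathbf{M}$, this rule has mean $\I(g)$. By Parseval's identity its variance is $\sum_{z\neq0}|\hat g(\mathbf{M}z)|^2$, where $\hat g(y)=\int g(x)e^{-2\pi\mathrm{i}x\cdot y}\dd x$. Its expected number of nodes in $Q$ is $|\det\mathbf{M}|\leq n:=\theta^s(1+\frac{1}{2r})^s$.

The vector $\mathbf{M}z$ has a density bounded by $(rs/(\theta\|z\|))^s$, and $\|\mathbf{M}z\|\geq\theta\|z\|(1-\frac1{2r})$. Also, $\int(2\pi\|y\|)^{2r}|\hat g(y)|^2\dd y\leq9s$. The variance is therefore at most
\[
9s\,(rs)^s\big(1-\tfrac1{2r}\big)^{-2r}(2\pi)^{-2r}\theta^{-s-2r}\sum_{z\neq0}\|z\|^{-s-2r}\leq C_s\,r^s(2\pi)^{-2r}n^{-2a}.
\]

\emph{Lower bound.} By \eqref{eq:rate} we may assume that $r\geq4$. Put $\omega=1-1/r$, $q=r^3$ and $d=(2q-1)^s$. Let $\vartheta_1$ be the convolution of $\ind_{[0,\omega]}$ with $r$ uniform densities on $[0,r^{-2}]$, and let $\vartheta(x)=\prod_i\vartheta_1(x_i)$. Then $\vartheta$ vanishes outside $(0,1)^s$, and $\|\vartheta_1^{(j)}\|_\infty\leq(2r^2)^j$ for $j\leq r$. Let
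\[
P(x)=\sum_{h\in\Z^s,\,\|h\|<q}\zeta_he^{2\pi\mathrm{i}h\cdot x/\omega}
\]
be the real, centred, stationary Gaussian field with $\E|\zeta_h|^2=1$. We have $\I(\vartheta P)=\omega^s\zeta_0$ and
\[
\|\vartheta P\|_r\leq(2\pi q/\omega+2r^2)^r\sum_h|\zeta_h|\leq12(2\pi q)^r\sum_h|\zeta_h|.
\]
With $\Xi:=12rd(2\pi q)^r$, Markov's inequality shows that $g:=\vartheta P/\Xi$ lies in $\G_0$ with probability at least $1-1/r$.

Take fewer than $q^s$ nodes $x_j$, with real weights $w_j$, and let $\mu_h=\sum_jw_je^{2\pi\mathrm{i}h\cdot x_j/\omega}$. The matrix $(\mu_{h-h'})$, indexed by $h,h'\in\{0,\dots,q-1\}^s$, has rank less than $q^s$. Its difference with the identity then has a row of $\ell_1$ norm at least one, so $\sum_{\|h\|<q}|\mu_h-\ind\{h=0\}|\geq1$. Hence $\var[\zeta_0-\sum_jw_jP(x_j)]\geq1/d$. By (G), after fewer than $q^s$ adaptive evaluations, $\zeta_0$ is conditionally normal with variance at least $1/d$.

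Let $\varepsilon:=\omega^s/(\Xi r\sqrt d)$ and $\lambda:=\varepsilon^2/q^s$. The probability that an estimator stops before $q^s$ evaluations with an error below $\varepsilon$ is at most $1/r$. So, with probability at least $1-2/r$, we have both $g\in\G_0$ and $(A(g)-\I(g))^2+\lambda N\geq\varepsilon^2$. Lemma~\ref{lem:small} then gives $\Phi(\lambda)\geq(1-2/r)\varepsilon^2$. Taking $m=(1-3/r)q^s$ in the definition of $\Phi$,
\[
\kappa^2\geq\frac{\varepsilon^2}{r}\,(1-3/r)^{2a}q^{s+2r}\geq r^{-C_s}(2\pi)^{-2r}.\qedhere
\]
\end{proof}

\subsection{Comparison with the estimator of Chopin and Gerber}

For $r\geq3$, the main estimator of \cite{CG} uses $n=3k^s$ evaluations. It averages $\{f(c+U_c)+f(c-U_c)\}/2$ over $c\in\mathfrak{C}_k$, with independent $U_c$ uniform on $[-1/2k,1/2k]^s$, and subtracts control variates that are linear in the values of $f$ at the centres.

The function $f(x)=(2\pi k)^{-r}(1+\cos2\pi kx_1)$ belongs to $\F$ and vanishes at every centre. For this $f$ the control variates are zero, and the variance equals $\frac12(2\pi k)^{-2r}k^{-s}$. The worst-case RMSE is thus at least $2^{-1/2}3^{a}(2\pi)^{-r}n^{-a}$. By Theorem~\ref{thm:size}, it asymptotically exceeds $e_n$ by a factor of at least $3^{r/s}r^{-C_s}$. Theorem~\ref{thm:main} shows that this loss comes from the choice of local rule, and not from unbiasedness or from stratification.

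\section{Future work}\label{sec:future}

The main practical problem is to find explicit local rules whose constant is close to $\kappa_{r,s}$. The proof of Theorem~\ref{thm:size} suggests starting from random lattices. We do not know the exact value of any $\kappa_{r,s}$, nor whether linear rules can attain it. Finally, our estimator is tuned to $r$ and to a bound on $\|f\|_r$. It is open whether the exact constant can be reached when these are unknown.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

After subtracting $\Pi f$, we may assume that $f\in\mathcal{K}$. Fix $\delta\in(0,1/2)$, and let $\chi$ and $\tau_\delta$ be as in \eqref{eq:cut}.

Let $f^*\in\mathcal{K}$. For $c\in\mathfrak{C}_k$, let $p_c$ be the polynomial of degree at most $r$ such that $\I(D^\alpha(f^*_c-p_c))=0$ for all $|\alpha|\leq r$. Then $\|p_c\|_r\leq1$. Write $E_k$ for the operator that averages a function over each of the $k^s$ cubes. The Poincar\'e and Morrey inequalities give
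\[
k^{-s}\sum_{c\in\mathfrak{C}_k}\|f^*_c-p_c\|_\infty^{2s}\leq C\sum_{|\alpha|=r}\int_Q|D^\alpha f^*-E_kD^\alpha f^*|^{2s},
\]
which tends to zero as $k\to\infty$. We can thus fix $k=k(f^*)$ such that $\|f^*_c-p_c\|_\infty\leq\tau_\delta/2$ for all but $\delta k^s$ cubes. Call the cubes that satisfy this bound good. For every $f$ in the open uniform ball of centre $f^*$ and radius $\tau_\delta k^{-r}/2$, we have $\|f_c-p_c\|_\infty\leq\tau_\delta$ on the good cubes.

Finitely many of these balls cover $\mathcal{K}$. By Lebesgue's number lemma and equicontinuity, the values of $f$ on a fixed grid identify a ball that contains $f$. (For inputs outside $\mathcal{K}$ any ball may be chosen.) These evaluations, and those for $\Pi f$, add $\bigO(\lambda)=o(\Phi(\lambda))$ to the risk. It therefore suffices to treat one ball.

Let $\lambda'=k^{2r+2s}\lambda$ and $l=\lceil(\lambda')^{-1/(2r+2s)}\rceil$, with $\lambda$ small. We estimate the $\I(f_c)$ using independent seeds, as follows.
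\begin{itemize}
\item On a good cube, write $f_c=p_c+\chi u+(1-\chi)u$ with $u=f_c-p_c$. For $|\alpha|=r$, \eqref{eq:cut} shows that $D^\alpha(p_c+\chi u)$ is within $\delta$ of $\chi D^\alpha f_c+(1-\chi)D^\alpha p_c$, which lies in $[-1,1]$. Hence $\chi u/(1+\delta)\in\G_{p_c/(1+\delta)}$. By assumption, $\I(\chi u)$ can be estimated with $R_{\lambda'}\leq(1+\delta)^3\Phi(\lambda')$.
\item The term $(1-\chi)u$ vanishes on $[\delta,1-\delta]^s$. The rule $H_l$ estimates its integral with $R_{\lambda'}\leq C\delta\,\Phi(\lambda')$.
\item On each of the other cubes, $H_l(f_c)$ has $R_{\lambda'}\leq C\Phi(\lambda')$.
\end{itemize}
Only finitely many polynomials $p_c$ occur, so one threshold on $\lambda$ serves for all of them. Variances and costs add up. By \eqref{eq:scale}, the variance of the resulting estimator of $\I(f)$ plus $\lambda$ times its expected cost is at most
\[
k^{-2r-2s}\,k^s\,(1+C\delta)\,\Phi(\lambda')=(1+C\delta)\,\Phi(\lambda).
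\]
Under (B) the bias can be made as small as we wish. Under (U) the estimator is regular, since the decompositions above are valid for every integrable $f$. As $\delta$ is arbitrary, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:mask}}\label{app:mask}

All functions are periodic, and $H^r$ denotes the Sobolev space $W^{r,2}$ of the torus.

\emph{A truncation theorem.} For $u\in H^r$, let $\M u(x)$ be the supremum, over the balls centred at $x$, of the mean of $\sum_{|\alpha|\leq r}|D^\alpha u|$. The Hardy--Littlewood inequality gives $\|\M u\|_{L_2}\leq C\|u\|_{H^r}$. We use the following form of Lipschitz truncation (see \cite{liu,BH}):
\begin{itemize}
\item[(T)] If $u\in H^r\cap\mathcal{C}^{r-1}$ and $\theta>0$, there is a $u^\theta\in W^{r,\infty}$ with $\|u^\theta\|_\infty+\|u^\theta\|_r\leq C_1\theta$ that equals $u$ at every point of the closed set $\{\M u\leq\theta\}$. The constant $C_1$ depends only on $r$ and $s$.
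\end{itemize}
Indeed, by the pointwise inequalities of \cite{BH}, for $|\alpha|<r$ the remainder at $y$ of the Taylor polynomial of $D^\alpha u$ at $x$, of degree $r-1-|\alpha|$, is at most $C\|x-y\|^{r-|\alpha|}(\M u(x)+\M u(y))$. Whitney's extension theorem \cite[Chapter VI]{stein} then applies on $\{\M u\leq\theta\}$, and a partition of unity by integer translates makes the extension periodic. The admissible pairs $(u,u^\theta)$ form a Borel set with compact sections, so $u^\theta$ may be chosen measurably.

\emph{The noise.} Let $g\sim\pi$. Let $P_jg$ be the Fourier partial sum of $g$ over $\|h\|\leq j$, with the coefficients replaced by Riemann sums. We take the grid so fine that this replacement changes the $H^r$ norm by at most $1/j$ on $\G_p(\eta)$. With $u_j:=g-P_jg$, dominated convergence gives $\E\|u_j\|_{H^r}^2\to0$. After passing to a subsequence and relabelling, we may assume that $\sum_jj^2\,\E\|u_j\|^2_{H^r}<\infty$.

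Let $\Gamma$ be the real, centred, stationary Gaussian field on the torus whose Fourier coefficients have variances
\[
\gamma_h:=e^{-\|h\|}+\E|\hat g(h)|^2+\sum_{j\geq1}j^2\,\E|\hat u_j(h)|^2,\qquad h\in\Z^s .
\]
Since $\sum_h\gamma_h\|h\|^{2r}<\infty$, almost surely $\Gamma\in H^r$ and, by Kolmogorov's criterion, $\Gamma\in\mathcal{C}^{r-1}$. Since all $\gamma_h$ are positive, the values of $\Gamma$ at distinct points are non-degenerate. By stationarity and the maximal inequality, $\mu:=\E[\M\Gamma(x)]$ is finite and does not depend on $x$. By Parseval's identity, every fixed linear combination $\ell$ of point evaluations satisfies
\begin{equation}\label{eq:dom}
\E[\ell(g^Z)^2]\leq\E[\ell(\Gamma)^2],\qquad \E[\ell(u_j^Z)^2]\leq j^{-2}\,\E[\ell(\Gamma)^2].
\end{equation}
Put $\theta:=\tau/C_1$, $\sigma:=\tau\theta/(8t^2\mu)$ and $V:=(\sigma\Gamma)^\theta$.

By a \emph{strategy} we mean a deterministic adaptive choice of $t$ distinct nodes. Once its seed is fixed, an estimator $B$ as in the lemma is a function of the values seen by a strategy.

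\emph{Claim 1.} For every strategy and every fixed function $f$, the runs on $f+\sigma\Gamma$ and on $f+V$ differ with probability at most $\tau/8$.

For fixed nodes $x_1,\dots,x_{i-1}$, write $\Gamma=\sum_{l<i}\zeta_l\phi_l+\Gamma^\perp$, where the $\zeta_l$ are the standard normal innovations of the values at these nodes and $\Gamma^\perp$ is independent of them. The map $u\mapsto\M u(x)$ is a seminorm, so Jensen's inequality gives, for every $x$,
\[
\E[\M\Gamma^\perp(x)]\leq\mu,\qquad \E[|\zeta_l|]\,\M\phi_l(x)\leq\mu .
\]
By (G), this decomposition also describes the conditional law of $\Gamma$ along the run on $f+\sigma\Gamma$. Hence the $i$-th node of that run satisfies $\E[\M\Gamma(x_i)]\leq i\mu$. The two runs agree unless $\sigma\M\Gamma(x_i)>\theta$ for some $i\leq t$. By Markov's inequality this has probability at most $\sigma t^2\mu/\theta=\tau/8$.

\emph{Claim 2.} Let $\mathcal{L}(f)$ be the law of the values that a strategy sees on $f+\sigma\Gamma$, and let $d_{\mathrm{TV}}$ be the total variation distance. Uniformly over strategies,
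\begin{equation}\label{eq:tv}
\E\big[d_{\mathrm{TV}}\big(\mathcal{L}(g^Z),\mathcal{L}((P_jg)^Z)\big)\big]\longrightarrow0,\qquad j\to\infty .
\end{equation}

Consider an arbitrary sequence of strategies indexed by $j$. Let $\ell_i$ be the combination of the evaluations at the first $i$ nodes that gives the $i$-th normalised innovation of $\sigma\Gamma$. The values seen are in bijection with the variables $\xi_i:=\ell_i(f+\sigma\Gamma)$. The functional $\ell_i$ is determined by $\xi_1,\dots,\xi_{i-1}$, and given these, $\xi_i$ is normal with mean $\ell_i(f)$ and variance one.

Let $\P_j$ be the joint law of $(g,Z,\xi)$ when $f=g^Z$. Let $\mathbb{Q}$ be the law under which $\xi$ is standard normal and independent of $(g,Z)$. By \eqref{eq:dom},
\begin{equation}\label{eq:null}
\E_{\mathbb{Q}}[\ell_i(g^Z)^2]\leq\sigma^{-2},\qquad \E_{\mathbb{Q}}[\ell_i(u_j^Z)^2]\leq\sigma^{-2}j^{-2}.
\end{equation}

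We show by induction on $i$ that the laws of $(g,Z,\xi_1,\dots,\xi_i)$ under $\P_j$ are contiguous to their law under $\mathbb{Q}$. This means that events whose $\mathbb{Q}$-probability tends to zero also have $\P_j$-probability tending to zero. The statement is trivial for $i=0$. If it holds for $i-1$, then by \eqref{eq:null} the variables $\ell_l(g^Z)$, $l\leq i$, are tight under $\P_j$. So are the $\xi_l$, and so is the likelihood ratio
\[
\exp\sum_{l\leq i}\Big\{\ell_l(g^Z)\,\xi_l-\tfrac12\ell_l(g^Z)^2\Big\}.
\]
Tightness of this ratio under $\P_j$ gives contiguity at step $i$.

By contiguity and \eqref{eq:null}, each $\ell_i(u_j^Z)$ tends to zero in $\P_j$-probability. Therefore
\[
\varrho:=\frac{\dd\mathcal{L}((P_jg)^Z)}{\dd\mathcal{L}(g^Z)}
=\exp\sum_{i\leq t}\Big\{-\ell_i(u_j^Z)\big(\xi_i-\ell_i(g^Z)\big)-\tfrac12\ell_i(u_j^Z)^2\Big\}
\]
tends to one in $\P_j$-probability. The left-hand side of \eqref{eq:tv} equals $\E_{\P_j}[(1-\varrho)_+]$, which proves Claim 2.

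\emph{The estimator.} Fix $j$ such that the left-hand side of \eqref{eq:tv} is at most $\tau/8$ for every strategy, and let $G$ be the grid of $P_j$. Given $B$, define $B':=B_0+B_1+B_2$, with the following independent terms.
\begin{itemize}
\item $B_0:=\E[B((P_jg)^Z+\sigma\Gamma)]$, for fixed $g$. It is a function of $g|_G$.
\item $B_1:=B(g^Z+V)-B(g^Z+\sigma\Gamma)$, with the same $Z$, $\Gamma$ and seed in both runs. It needs at most $2t$ evaluations, and $\E[B_1^2]\leq\tau/2$ by Claim 1.
\item For $B_2$, draw $Z$ and a seed, and run $B$ on $g^Z+\sigma\Gamma$ or on $(P_jg)^Z+\sigma\Gamma$, with probability $1/2$ each. Compute $\varrho$ from $g|_G$ and the values of $g^Z$ at the $t$ nodes of this run, and return $B_2:=2B\,(1-\varrho)/(1+\varrho)$.
\end{itemize}
The mean of $B_2$ is $\E[B(g^Z+\sigma\Gamma)]-B_0$. Given $Z$ and the seed, its second moment is at most four times the distance in \eqref{eq:tv}, so $\int\E[B_2^2]\,\dd\pi\leq\tau/2$. The three means add up to $\E[B(g^Z+V)]$ for every Borel $g$, the variance averaged over $\pi$ is at most $\tau$, and $|B'|\leq5$. \qed

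\renewcommand{\refname}{Additional reference}
\end{document}
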